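# Convergence of Joint Majorization-Minimization for Nonnegative Tensor Decompositions under β-Divergences: Long Inner Loops and Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study J-CoMM, the joint majorization-minimization method of Leplat for nonnegative CP and Tucker decompositions. Its iterates are known to converge for one inner sweep, positive data and $0\le\beta<2$, under compactness and regularity assumptions. We prove convergence to a KKT point without these assumptions, for every $\beta\ge0$ and with zeros allowed in the data when $\beta>0$. The number $L_k$ of sweeps at iteration $k$ is arbitrary if $\beta\le1$, and may grow as $k^{o(1)}$ otherwise. Restarted and capped extrapolation are included. For $\beta>1$ and unrestricted $L_k$, convergence depends on the arithmetic of $\beta$. The decomposition always converges up to scaling when $\beta$ is transcendental, whereas the reconstruction can oscillate forever when $\beta=3/2,\,4/3,\,5/4,\dots$

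## 1. Introduction

Nonnegative matrix and tensor decompositions under a $\beta$-divergence are usually computed by multiplicative updates derived from majorization-minimization (MM). Joint MM builds one surrogate for all factors and sweeps over the blocks while the surrogate stays fixed. It was proposed for matrices by Marmin, Goulart and Févotte [13] and extended to tensors, under the name J-CoMM, by Leplat [11].

The surrogate is designed to be reused, but the convergence theorem of [11, §5.7] allows only one sweep per surrogate. It also assumes positive data, iterates confined to a compact set, and smoothness and Kurdyka-Łojasiewicz (KL) properties. Sparse count tensors and the extrapolated method of that paper fall outside it. We treat all these cases, keeping the lower bound $\varepsilon>0$ that is part of the algorithm.

**Contributions.**

- **Convergence with several sweeps.** From every feasible start, J-CoMM has finite length and converges to a KKT point at a polynomial rate. The schedule $(L_k)$ is arbitrary for $\beta\le1$ and satisfies $L_k=k^{o(1)}$ for $\beta>1$ (Theorem 4.5).
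- **Extrapolation.** Finite length and convergence persist for arbitrary nonnegative extrapolation weights under a restart test. They also hold without a test under a decaying cap.
- **Arbitrary schedules for almost every $\beta$.** For transcendental $\beta>1$, the decomposition converges up to scaling for all data and all schedules (Theorem 5.2).
- **A counterexample.** For $\beta=n/(n-1)$, $n\ge3$, long inner loops can prevent convergence (Theorem 5.3). The range $\beta\le1$ above therefore cannot be enlarged to any $\beta\le\beta_0$ with $\beta_0>1$.

**Paper organization.** Section 2 discusses earlier work and Section 3 defines the method. Section 4 proves the main theorem. Section 5 treats unrestricted schedules for $\beta>1$, and Section 6 lists open questions. Appendix A constructs the counterexample.

## 2. Background and Related Work

**Block MM for $\beta$-divergences.** The block surrogates are those of Févotte and Idier [7]. Takahashi et al. [14] proved boundedness of the iterates and stationarity of cluster points for matrix updates with a positive lower bound. Hood and Schein [10] obtained stationary cluster points for general einsum models. These methods rebuild the surrogate before each block update.

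**Joint MM.** Marmin et al. [13] left convergence of the iterates open, noting that the joint surrogate is nonconvex and is not minimized globally. To our knowledge, the one-sweep theorem of [11] is the strongest earlier answer. Several sweeps, weaker assumptions and extrapolation are listed there as open directions. Recent convergence theory for Bregman proximal methods [6] concerns a fixed kernel and does not cover these inner loops.

**Extrapolation.** Positive-part extrapolation and its cap come from Hien, Leplat and Gillis [8], who proved subsequential convergence for block MM. Its use on the outer reference was suggested in [11] as a heuristic. Safeguarding extrapolation by a descent test is standard; see [15].

**Proof techniques.** We follow the Łojasiewicz approach to descent methods [1, 2, 5]. Lemma 4.2 adapts the error-bound argument of Luo and Tseng [12] to logarithmic coordinates. Lemma 5.1 rests on Ax's theorem [3], whose use for transcendental powers is in the spirit of Bays, Kirby and Wilkie [4].

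## 3. Preliminaries

### 3.1. Models and objective

The parameters $\Theta=(\theta_j)$ are divided into $B$ blocks. Each entry of the reconstruction is a nonempty sum
$$\widehat X_i(\Theta)=\sum_{m\in\mathcal R_i}z_m(\Theta),$$
where the sets $\mathcal R_i$ are disjoint and each *contribution* $z_m$ is a product of one parameter from each block. We write $j\in m$ if $\theta_j$ occurs in $z_m$. Every parameter occurs in some contribution. This includes CP, Tucker and tensor-train models. In formulas involving $m$, the index $i$ is the one with $m\in\mathcal R_i$.

Fix $\beta\ge0$ and data $X\ge0$, with $X>0$ if $\beta=0$ so that the loss is finite. We minimize
$$F(\Theta)=\sum_i d_\beta\big(X_i\mid\widehat X_i(\Theta)\big)\quad\text{on}\quad\mathcal C=\{\Theta:\varepsilon\le\theta_j\le M\},$$
where $0<\varepsilon<M\le\infty$. The algorithm of [11] has $M=\infty$. The divergence is
$$d_\beta(x\mid y)=\frac{x^\beta}{\beta(\beta-1)}+\frac{y^\beta}{\beta}-\frac{xy^{\beta-1}}{\beta-1},$$
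extended by continuity to $\beta=0,1$. It is nonnegative and tends to infinity with $y$.

Gradients $\nabla$ are taken in the coordinates $x=\log\Theta$. Then $\log z=Ax$ for a matrix $A$ of zeros and ones, and $F$ is analytic. The set $\mathcal C$ is a box in both coordinate systems, with the same normal cone $N(\Theta)$. The KKT points are the zeros of the lower semicontinuous function
$$\operatorname{res}(\Theta)=\operatorname{dist}\big(0,\nabla F(\Theta)+N(\Theta)\big).$$

### 3.2. The joint surrogate

Put $\mu=\max(\beta,1)$, $\nu=\min(\beta-1,1)$ and $\varphi_a(s)=\int_0^se^{au}\,du$. For a reference point $Y$, define
$$P_i=X_i\widehat X_i(Y)^{\beta-2},\quad Q_i=\widehat X_i(Y)^{\beta-1},\quad \lambda_m=\frac{z_m(Y)}{\widehat X_i(Y)},\quad s_m=\log\frac{z_m(\Theta)}{z_m(Y)}.$$
The surrogate of [11, 13] is
$$G(\Theta\mid Y)=F(Y)+\sum_m z_m(Y)\big[Q_i\varphi_\mu(s_m)-P_i\varphi_\nu(s_m)\big].$$
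With $e^{t_i}=\widehat X_i(\Theta)/\widehat X_i(Y)=\sum_{m\in\mathcal R_i}\lambda_me^{s_m}$, we have
$$
\begin{aligned}
G(\Theta\mid Y)-F(\Theta)=\sum_i\widehat X_i(Y)\Big\{&Q_i\Big[\sum_{m\in\mathcal R_i}\lambda_m\varphi_\mu(s_m)-\varphi_\beta(t_i)\Big]\\
{}+{}&P_i\Big[\varphi_{\beta-1}(t_i)-\sum_{m\in\mathcal R_i}\lambda_m\varphi_\nu(s_m)\Big]\Big\}.
\end{aligned}\tag{3.1}
$$
Both brackets are nonnegative, because $\varphi_a$ increases with $a$, $\varphi_\mu\circ\log$ is convex and $\varphi_\nu\circ\log$ is concave. Thus $G(\cdot\mid Y)\ge F$ on the positive orthant, with equality at $Y$.

Define the weights
$$q_m=z_m(Y)Q_ie^{\mu s_m},\quad p_m=z_m(Y)P_ie^{\nu s_m},\quad \bar q_j=\sum_{m\ni j}q_m,\quad \bar p_j=\sum_{m\ni j}p_m.$$
Then $\nabla_jG=\bar q_j-\bar p_j$. The surrogate is separable within each block, and its exact block minimizer on $\mathcal C$ is
$$\theta_j\leftarrow\min\Big\{M,\max\big\{\varepsilon,\ \theta_j(\bar p_j/\bar q_j)^{1/(\mu-\nu)}\big\}\Big\}.$$
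This is the J-CoMM update. A *sweep* applies it once to each block. For $\beta>1$ we will use
$$q_m=\lambda_m^{1-\beta}z_m^\beta,\qquad p_m=\begin{cases}X_i\lambda_m^{2-\beta}z_m^{\beta-1},&\beta\le2,\\ P_iz_m,&\beta>2.\end{cases}\tag{3.2}$$

### 3.3. The algorithm

Start from $Y^0=\Theta^0\in\mathcal C$. Iteration $k$ performs $L_k\ge1$ sweeps on $G(\cdot\mid Y^k)$, producing
$$Y^k=Z^{k,0},\ Z^{k,1},\ \dots,\ Z^{k,L_k}=\Theta^{k+1}.$$
Let $\delta_{k,l}$ be the decrease of the surrogate in sweep $l$, and set
$$\Delta_k=\sum_l\delta_{k,l},\qquad \ell_k=\sum_l\|Z^{k,l}-Z^{k,l-1}\|.$$
Majorization gives $F(\Theta^{k+1})\le F(Y^k)-\Delta_k$. The next reference is
$$Y^{k+1}=\min\big\{M,\ \Theta^{k+1}+\alpha_k[\Theta^{k+1}-\Theta^k]_+\big\},\qquad\alpha_k\ge0.$$
We consider three variants.

- **Plain:** $\alpha_k=0$.
- **Restarted:** $\alpha_k$ is arbitrary, but is reset to $0$ unless $F(Y^{k+1})\le F(Y^k)-\sigma\Delta_k$, for a fixed $\sigma\in(0,1]$.
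- **Capped:** $\alpha_k$ is chosen so that $\|Y^{k+1}-\Theta^{k+1}\|\le c_k$, where $c_k=c_0(k+1)^{-1-\kappa}$ and $c_0,\kappa>0$ are fixed.

An accepted restart test needs only the reconstruction that the next iteration computes anyway.

## 4. Iterate Convergence of J-CoMM for Several Inner Sweeps

We first estimate one sweep and then a whole inner loop. Next we show that the objective converges faster than $1/k$, which makes the inner lengths summable. The sign of the extrapolation steps then controls their length.

Below, $c,C>0$ may depend on the problem and the run, but not on $k$ or $l$.

### 4.1. Estimates for the inner loop

**Lemma 4.1 (Sufficient decrease and relative error).** *Suppose $\sup_kF(Y^k)<\infty$. Then all $\Theta\in\mathcal C$ with $G(\Theta\mid Y^k)\le F(Y^k)$ for some $k$ lie in one compact box $\mathcal K\subset\mathcal C$. For $l\ge1$:*

1. $\|Z^{k,l}-Z^{k,l-1}\|^2\le C\delta_{k,l}$;
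2. $\operatorname{dist}\big(0,\nabla G(Z^{k,l}\mid Y^k)+N(Z^{k,l})\big)^2\le C\delta_{k,l}$;
3. $\operatorname{res}(Z^{k,1})^2\le C\delta_{k,1}$ *and* $0\le F(Y^k)-F(Z^{k,1})\le C\delta_{k,1}$.

*Proof.* Since $F\le G$, the objective is bounded at these points, and hence so is $\widehat X$. Every parameter satisfies $\theta_j\varepsilon^{B-1}\le\max_i\widehat X_i$, which gives $\mathcal K$. On $\mathcal K\times\mathcal K$ the weights $q_m$ are bounded below and the second derivatives of $G$ are bounded. Distances in $x$ and in $\Theta$ are comparable there.

If $\beta\le1$, then $\partial^2G/\partial x_j^2=\bar q_j-\nu\bar p_j\ge\bar q_j$. If $\beta>1$, then
$$\theta_j^2\,\partial^2G/\partial\theta_j^2=(\mu-1)\bar q_j+(1-\nu)\bar p_j\ge(\beta-1)\bar q_j.$$
Each scalar subproblem is thus uniformly strongly convex in one of the two coordinates, even when $\bar p_j=0$. This proves (1).

A block satisfies its optimality condition just after its update and does not move again during the sweep. Meanwhile its gradient changes by at most $C\|Z^{k,l}-Z^{k,l-1}\|$. This proves (2).

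Finally, $G(\cdot\mid Y^k)-F$ is nonnegative and vanishes at $Y^k$, so its gradient vanishes there. By (1), its value at $Z^{k,1}$ is $O(\delta_{k,1})$ and its gradient is $O(\delta_{k,1}^{1/2})$. This gives (3). ∎

By Cauchy–Schwarz,
$$\ell_k\le C\sqrt{L_k\Delta_k}.\tag{4.1}$$
For $\beta\le1$ the factor $L_k$ can be removed, because the surrogate is jointly convex in $x$.

**Lemma 4.2 (Length of an inner loop).** *If in addition $\beta\le1$, then $\ell_k\le C\sqrt{\delta_{k,1}}$, whatever the value of $L_k$.*

*Proof.* We omit $k$. Up to a constant, $G=\sum_mh_m((Ax)_m)$ with $h_m''=q_m-\nu p_m\ge q_m$. Let $x^*$ minimize $G$ on $\mathcal C$. Write $x^l=\log Z^l$ and $E_l=G(x^l)-G(x^*)$. Strong convexity of the $h_m$ and optimality of $x^*$ give
$$E_l\ge c\|A(x^l-x^*)\|^2.$$

Hoffman's theorem [9] bounds the distance to a nonempty polyhedron by a constant times the constraint violation, with a constant depending only on the constraint matrix. Hence there is a feasible $x'$ with $Ax'=Ax^*$ and $\|x^l-x'\|\le C\sqrt{E_l}$. Since $G(x')=G(x^*)$, convexity and Lemma 4.1(2) give $E_l\le C\sqrt{\delta_lE_l}$. Therefore
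$$E_l\le C\delta_l=C(E_{l-1}-E_l).$$
So $E_l$ decreases geometrically at a uniform rate, and $E_0=E_1+\delta_1\le C\delta_1$. It follows that $\ell\le C\sum_l\sqrt{E_{l-1}}\le C\sqrt{\delta_1}$. ∎

### 4.2. Estimates for the outer loop

**Lemma 4.3 (Approximate descent).** *In each variant $\sup_kF(Y^k)<\infty$, and for some $\sigma,\kappa>0$,*
$$F(Y^{k+1})\le F(Y^k)-\sigma\Delta_k+C(k+1)^{-2-2\kappa}.$$

*Proof.* Only the capped variant needs an argument. There,
$$\widehat X(\Theta^{k+1})\le\widehat X(Y^{k+1})\le(1+c_k/\varepsilon)^B\widehat X(\Theta^{k+1}).$$
Also $\partial_yd_\beta(X_i\mid y)\le y^{\beta-1}$ and $y^\beta\le C(1+d_\beta(X_i\mid y))$. Hence
$$1+F(Y^{k+1})\le(1+Cc_k)\big(1+F(\Theta^{k+1})\big)\le(1+Cc_k)\big(1+F(Y^k)\big).$$
As $\sum c_k<\infty$, the values are bounded and Lemma 4.1 applies.

The vector $\log Y^{k+1}-\log\Theta^{k+1}$ vanishes wherever $\Theta^{k+1}$ equals $\varepsilon$ or $M$. It is therefore orthogonal to $N(\Theta^{k+1})$. Taylor's formula at $\Theta^{k+1}$ and Lemma 4.1(2) yield
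$$F(Y^{k+1})\le G(Y^{k+1}\mid Y^k)\le F(Y^k)-\Delta_k+Cc_k\sqrt{\Delta_k}+Cc_k^2.$$
The claim follows with $\sigma=1/2$. ∎

Set $u_k=C_0(k+1)^{-1-2\kappa}$ with $C_0$ large. Then $F(Y^k)+u_k$ decreases to a limit $F^*$, and $V_k=F(Y^k)+u_k-F^*>0$ satisfies
$$\zeta_k^2:=V_k-V_{k+1}\ge\sigma\Delta_k+(k+1)^{-2-2\kappa}.\tag{4.2}$$
In particular, $\Delta_k\to0$.

**Lemma 4.4 (Polynomial decay).** *There is $\eta>0$ such that $V_k=O(k^{-1-\eta})$ and*
$$\sum_{K\le k<2K}\zeta_k=O(K^{-\eta/2}).$$

*Proof.* We use the Łojasiewicz inequality [5, Theorem 3.1] for an analytic function restricted to a box. Near each $\bar\Theta\in\mathcal C$, it gives $|F-F(\bar\Theta)|^\vartheta\le C\operatorname{res}$ for some $\vartheta<1$. Covering the compact set $\mathcal K\cap\{F=F^*\}$, we obtain
$$|F-F^*|^\vartheta\le C\operatorname{res}$$
at all points of $\mathcal K$ where $|F-F^*|$ is small. We may enlarge $\vartheta<1$ so that $2\vartheta(1+2\kappa)\ge2+2\kappa$. In particular, $\vartheta>1/2$.

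Apply this at $Z^{k,1}$. Lemma 4.1(3) gives $|F(Y^k)-F^*|^{2\vartheta}\le C\delta_{k,1}$ for large $k$. Also $u_k^{2\vartheta}\le C(k+1)^{-2-2\kappa}$. By (4.2), $V_k^{2\vartheta}\le C(V_k-V_{k+1})$, so
$$V_{k+1}^{1-2\vartheta}-V_k^{1-2\vartheta}\ge(2\vartheta-1)V_k^{-2\vartheta}(V_k-V_{k+1})\ge c.$$
This proves the first claim with $1+\eta=1/(2\vartheta-1)$. The sum in the second claim is at most $\sqrt{KV_K}$. ∎

### 4.3. The convergence theorem

**Theorem 4.5 (Convergence of J-CoMM).** *Let $\beta\ge0$ and $X\ge0$, with $X>0$ if $\beta=0$. Run plain, restarted or capped J-CoMM from any $\Theta^0\in\mathcal C$.*

*(a) For every schedule, the iterates are bounded and all cluster points of $(Y^k)$ are KKT points. Moreover, $|F(Y^k)-F^*|=O(k^{-1-\eta})$ for some $\eta>0$.*

*(b) Suppose that $\beta\le1$, or that $L_k=O(k^a)$ for every $a>0$. Then*
$$\sum_k\big(\ell_k+\|Y^{k+1}-\Theta^{k+1}\|\big)<\infty,$$
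*and the outer iterates, inner iterates and references converge to one KKT point $\Theta^*$. In the plain and capped variants, $\|\Theta^k-\Theta^*\|=O(k^{-\eta'})$ for some $\eta'>0$.*

*Proof.* Part (a) follows from Lemmas 4.1, 4.3 and 4.4, since $Z^{k,1}-Y^k\to0$ and $\operatorname{res}(Z^{k,1})\to0$.

For (b), Lemma 4.2 or (4.1) gives $\ell_k\le Ck^{\eta/4}\zeta_k$ for $k\ge1$. Summing over dyadic ranges with Lemma 4.4,
$$\sum_{k\ge K}\ell_k=O(K^{-\eta/4}).\tag{4.3}$$
Each extrapolation step is entrywise nonnegative, so its $\ell_1$ norm is the sum of its entries. Telescoping gives
$$\sum_{k<K}\|Y^{k+1}-\Theta^{k+1}\|_1=\mathbf 1^\top(Y^K-Y^0)-\sum_{k<K}\mathbf 1^\top(\Theta^{k+1}-Y^k).$$
The right side is bounded, by (a) and (4.3). The total length is thus finite, and the limit is a KKT point by (a). The rate follows from (4.3) and $\sum_{k\ge K}c_k=O(K^{-\kappa})$. ∎

**Remark 4.6 (The one-sweep theorem).** The limit is also critical for $F$ on any closed convex subset of $\mathcal C$ containing the iterates. Taking $L_k=1$ in the plain variant therefore gives the conclusion of [11, §5.7] for J-CoMM. The restarted variant allows any nonnegative weights, including Nesterov's sequence.

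## 5. Unrestricted Inner Loops for β > 1

For $\beta>1$ the surrogate need not be convex in $x$. We will see that the surrogates of the plain method still converge, so the decomposition can drift only along a continuum of KKT points of their limit. Transcendental exponents exclude such a continuum.

### 5.1. Transcendental exponents

We use Ax's theorem [3] in the following form. *If $f_1,\dots,f_r\in t\,\mathbb C[[t]]$, $r\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

**Lemma 5.1 (Isolated critical points).** *Let finitely many vectors $n_m\in\mathbb Z^d$ span $\mathbb R^d$. Let $a_m>0$, $b_m\in\mathbb R$, and $\mu,\nu>0$ with $\varrho=\mu/\nu$ transcendental. Then every critical point of*
$$g(y)=\sum_m\big(a_me^{\mu\langle n_m,y\rangle}-b_me^{\nu\langle n_m,y\rangle}\big)$$
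*is isolated.*

*Proof.* Otherwise the curve selection lemma for real analytic sets gives a nonconstant analytic arc $y(t)$ of critical points. Translate so that $y(0)=0$. Restrict $g$ to the smallest rational subspace containing the arc, using an integer basis. The hypotheses are preserved, and the germs $y_1,\dots,y_d$ are now linearly independent over $\mathbb Q$. Let $W$ be their $\mathbb Q$-span, and let $d'$ be the dimension of their $\mathbb Q(\varrho)$-span.

Put $U_j=e^{\mu y_j}$ and $V_j=e^{\nu y_j}$. Criticality reads
$$\mu\sum_ma_mU^{n_m}n_m=\nu\sum_mb_mV^{n_m}n_m.$$
The Jacobian of the left side in $\log U$ is $\mu\sum_ma_mU^{n_m}n_mn_m^\top$, which is positive definite. By the Jacobian criterion, each $U_j$ is algebraic over $\mathbb C(V)$. So $\mathbb C(y,U,V)$ has transcendence degree at most $d+d'$. Applying Ax's theorem to a $\mathbb Q$-basis chosen among the $\mu y_j$ and $\nu y_j$ gives
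$$\dim_{\mathbb Q}(W+\varrho W)\le d+d'-1.\tag{5.1}$$

Let $W_r=W+\varrho W+\dots+\varrho^rW$. Multiplication by $\varrho$ maps $W_r/W_{r-1}$ onto $W_{r+1}/W_r$. Hence (5.1) implies $\dim_{\mathbb Q}W_r\le d+r(d'-1)$. But $\dim_{\mathbb Q}W_r\ge(r+1)d'$, because $\varrho$ is transcendental and $W$ contains $d'$ elements independent over $\mathbb Q(\varrho)$. These bounds conflict for large $r$. ∎

**Theorem 5.2 (Convergence for every schedule).** *Let $\beta>1$ be transcendental. For all data $X\ge0$, every feasible start and every schedule, the contributions $z_m(\Theta^k)$ of plain J-CoMM converge to those of a KKT point. In particular, the reconstructions converge, and CP and Tucker decompositions converge after column normalization.*

*Proof.* *Step 1: the surrogates converge.* Take $Y=\Theta^k$ and $\Theta=\Theta^{k+1}$ in (3.1). The left side is at most $F(\Theta^k)-F(\Theta^{k+1})\le\zeta_k^2$. By strong convexity of $v\mapsto v^\beta$ on compact positive intervals, the first bracket is at least $c\sum_{m\in\mathcal R_i}(e^{s_m}-e^{t_i})^2$. Since $\lambda_m^{k+1}=\lambda_m^ke^{s_m-t_i}$, we get
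$$\|\lambda^{k+1}-\lambda^k\|\le C\zeta_k.$$
If $\beta>2$, the second bracket is at least $\varphi_{\beta-1}(t_i)-\varphi_1(t_i)\ge ct_i^2$. Then $|P_i^{k+1}-P_i^k|\le C\zeta_k$ when $X_i>0$, and $P_i^k=0$ otherwise.

Lemma 4.4 gives $\sum\zeta_k<\infty$, so the coefficients in (3.2) converge. Therefore $\nabla G(\cdot\mid\Theta^k)$ converges uniformly on $\mathcal K$ to the gradient of a function
$$G_\infty(x)=\sum_m\big(a_me^{\mu(Ax)_m}-b_me^{\nu(Ax)_m}\big),\qquad a_m>0.$$

*Step 2: there are finitely many candidate limits.* A KKT point of $G_\infty$ is critical on the affine hull $x_0+E$ of a face of the box. Choose a coordinate subspace $E'\subset E$ on which $A$ is injective and with $AE'=AE$. As $G_\infty$ depends only on $Ax$, there is a critical point on $x_0+E'$ with the same value of $Ax$.

The ratio $\mu/\nu$ equals $\beta/(\beta-1)$ or $\beta$, so Lemma 5.1 applies on $x_0+E'$. There are finitely many faces. Thus $Ax$ takes finitely many values on the KKT points of $G_\infty$ in $\mathcal K$.

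*Step 3: connectedness.* List all $Z^{k,l}$, $l\ge1$, in the order in which they are computed. By Lemma 4.1(2) and Step 1, their cluster points are KKT points of $G_\infty$. By Lemma 4.1(1), consecutive differences tend to zero. The cluster set of the bounded sequence $A\log Z^{k,l}$ is therefore connected and finite, hence a single point. Theorem 4.5(a) identifies the limiting contributions with those of a KKT point of $F$. ∎

### 5.2. Failure of convergence

**Theorem 5.3 (Oscillation under long inner loops).** *Let $n\ge3$ and $\beta=n/(n-1)$. There are a nonnegative tensor of order $n+2$ and size $4\times4\times2\times\dots\times2$, a positive rank-two CP start, and a schedule $(L_k)$ with the following property. For $M=\infty$ and all sufficiently small $\varepsilon>0$, the reconstructions $\widehat X(\Theta^k)$ of plain J-CoMM do not converge.*

The proof is in Appendix A. The last $n$ modes carry a curve of critical points. A geometrically decaying error in the first two modes pushes the iterate along this curve, and single sweeps reverse the direction of the push. Long inner loops turn each push, however small, into a displacement of fixed size.

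## 6. Conclusions and Future Work

J-CoMM converges for any bounded number of inner sweeps, on sparse data and with safeguarded extrapolation. For $\beta\le1$, which includes the Kullback-Leibler and Itakura-Saito losses, the number of sweeps needs no restriction. At $\beta=3/2$ some restriction is necessary. The following questions remain open.

- **Exceptional exponents.** The values of $\beta$ at which reconstructions can fail to converge are algebraic and include $n/(n-1)$ for $n\ge3$. We do not know the exact set, or whether the unnormalized factors converge in Theorem 5.2.
- **Weaker safeguards.** Our cap decays faster than the square-summable cap under which [8] proves subsequential convergence of block MM. Slower caps without restart are not covered.
- **Explicit rates.** Our exponents and constants depend on the data and on $\varepsilon$.

## Appendix A. Proof of Theorem 5.3

Notation introduced here is local to the appendix, and constants depend only on $n$. Tildes denote reference values. We omit the lower bound $\varepsilon$ until Section A.5.

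### A.1. The data and the reduced iteration

Put $h=\beta-1=1/(n-1)\le1/2$. Let $\pi$ swap coordinates $1\leftrightarrow2$ and $3\leftrightarrow4$ of $\mathbb R^4$. Define
$$v=(19,1,1,1),\qquad o=(0,0,1,-1),$$
$$S(a,b)=ab^\top+(\pi a)(\pi b)^\top,\qquad T=S(v,v),\qquad D=oo^\top.$$
The $4\times4$ slice of $X$ is $T+D$ when the last $n$ indices all equal $1$, is $T-D$ when they all equal $2$, and is zero otherwise. Note that $T\pm D>0$.

We update the modes in their natural order and use decompositions
$$a\otimes b\otimes w^1\otimes\dots\otimes w^n+\pi a\otimes\pi b\otimes w^1\otimes\dots\otimes w^n.$$
The updates preserve this form, because applying $\pi$ in the first two modes leaves $X$ unchanged. Set
$$\Lambda_{ij}=\frac{\tilde a_i\tilde b_j}{S(\tilde a,\tilde b)_{ij}},\qquad\omega_s=\log\frac{w^s_1}{w^s_2},\qquad\tau=\tanh\Big(\frac h2\sum_s\omega_s\Big),$$
$$\gamma=\frac{\prod_s(w_1^s)^h+\prod_s(w_2^s)^h}{\prod_s\|w^s\|_\beta^\beta}.$$
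By (3.2), a sweep first sets
$$a_i\leftarrow\gamma\,\frac{\sum_j(T+\tau D)_{ij}\Lambda_{ij}^{1-h}b_j^h}{\sum_j\Lambda_{ij}^{-h}b_j^\beta}.\tag{A.1}$$
It then updates $b$ by the transposed formula, with the same $\gamma$ and $\tau$. Finally, for $s=1,\dots,n$,
$$\omega_s\leftarrow f+h\sum_{s'\ne s}\omega_{s'},\qquad f=\log\frac{\sum_{ij}(T+D)_{ij}\Lambda_{ij}^{1-h}(a_ib_j)^h}{\sum_{ij}(T-D)_{ij}\Lambda_{ij}^{1-h}(a_ib_j)^h}.\tag{A.2}$$

The formula for $b$ is homogeneous of degree $-1$ in $a$, so $\gamma$ cancels from it. Let $y=(\log(a/\gamma),\log b)$, using the value of $\gamma$ at the last update of $a$, and the value $1$ initially. Since $\Lambda$ does not depend on the scale of $\tilde a$, a sweep maps $y$ to $\Phi_\tau(y\mid\tilde y)$, the result of one J-CoMM sweep for the matrix $T+\tau D$ and the model $S$.

As $(n-1)h=1$, the updates (A.2) map $\omega$ to $\Pi\omega+fu$, where $\Pi$ is a fixed stochastic matrix and $u>0$ is a fixed vector. Every new coordinate depends on the old $\omega_n$, so the last column of $\Pi$ is positive. Let $\bar\omega$ be the average of $\omega$ under the stationary distribution of $\Pi$, and put $\operatorname{osc}\omega=\max\omega_s-\min\omega_s$. For a fixed $c_1>0$, one sweep gives
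$$
\begin{gathered}
\bar\omega^+=\bar\omega+c_1f,\qquad\operatorname{osc}\omega^+\le(1-c)\operatorname{osc}\omega+C|f|,\\
|\tau^+-\tau|\le C(\operatorname{osc}\omega+|f|).
\end{gathered}\tag{A.3}
$$
Also $\tau=\tanh(\beta\bar\omega/2)+O(\operatorname{osc}\omega)$.

### A.2. Contraction in the first two modes

Let $y^*=(\log v,\log v)$ and $r(y)^2=\sum_{ij}d_\beta(T_{ij}\mid S(y)_{ij})$. Let $g=(\mathbf 1,-\mathbf 1)$ be the scaling direction.

**Lemma A.1 (Stability under varying data).** *Let $\tilde y$ be close to $y^*$ and let $\sup_l|\tau_l|$ be small. Put $y_0=\tilde y$ and $y_l=\Phi_{\tau_l}(y_{l-1}\mid\tilde y)$. Then every $y_l$ is within $Cr(\tilde y)$ of $\tilde y+\mathbb Rg$, and for every $L\ge1$,*
$$r(y_L)\le(1-c)\,r(\tilde y),\qquad\sum_{l\le L}\|y_l-y_{l-1}\|\le Cr(\tilde y)\Big(1+\sum_{l<L}|\tau_{l+1}-\tau_l|\Big).$$

*Proof.* Write $a^\pm=(a\pm\pi a)/2$. Then $S=2a^+(b^+)^\top+2a^-(b^-)^\top$. The two terms lie in complementary spaces and depend on independent pairs of nonzero planar vectors. So $S$ has constant rank $6$ near $y^*$.

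Thus $\mathcal M=\{S=T\}$ is locally a manifold, and $r^2$ has a positive definite Hessian transversally to it. Consequently $r$ is Lipschitz,
$$r\asymp\operatorname{dist}(\cdot,\mathcal M),\qquad\|\nabla r^2\|\ge cr.$$
On $\mathcal M$, both $a^-$ and $b^-$ are multiples of $v^-=(9,-9,0,0)$, so $a_3=a_4$ and $b_3=b_4$. The terms containing $D$ in (A.1) then cancel. Hence
$$\Phi_\tau(y\mid y)=y\qquad\text{for }y\in\mathcal M\text{ and all small }\tau.\tag{A.4}$$

The map $\Phi_\tau(\cdot\mid\tilde y)$ commutes with translation along $g$. At $\tau=0$ and $y=\tilde y=y^*$ we have $p_m=q_m$. The Hessian of the matrix surrogate is therefore the form
$$|(\dot a,\dot b)|_H^2=2\sum_{ij}T_{ij}^hv_iv_j(\dot a_i+\dot b_j)^2,$$
whose kernel is $\mathbb Rg$. Modulo $g$, the derivative of $\Phi$ in $y$ is the product of the $H$-orthogonal projections onto the complements of the two block subspaces. These complements intersect trivially, so the product has norm below one. By continuity, $\Phi_\tau(\cdot\mid\tilde y)$ is locally a uniform contraction for $|\cdot|_H$.

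Write $r=r(\tilde y)$. By (A.4) and smoothness,
$$\|\Phi_\tau(\tilde y\mid\tilde y)-\tilde y\|\le Cr,\qquad\|\partial_\tau\Phi_\tau(y\mid\tilde y)\|\le C(r+|y-\tilde y|_H).$$
Contraction gives $|y_l-\tilde y|_H\le Cr$ and
$$|y_{l+1}-y_l|_H\le(1-c)|y_l-y_{l-1}|_H+Cr|\tau_{l+1}-\tau_l|.$$
This proves the length bound in $|\cdot|_H$.

Let $\hat y$ be the fixed point of $\Phi_\tau(\cdot\mid\tilde y)$ modulo $g$. It is a true fixed point, since a sweep that moves strictly decreases the $g$-invariant surrogate. The displacement $\Phi_\tau(y\mid\tilde y)-y$ is smooth and $g$-invariant, so
$$\|\Phi_\tau(y\mid\tilde y)-y\|\le C|y-\hat y|_H\le C|\Phi_\tau(y\mid\tilde y)-y|_H.$$
The length bound therefore holds in the Euclidean norm.

Finally, let $y_l^0$ be the iterates for $\tau_l\equiv0$. By Lemma 4.1(1) and (3), applied with inactive bounds, their first sweep decreases the surrogate by at least $c\|\nabla r^2(\tilde y)\|^2\ge cr^2$. Thus $r(y_L^0)\le(1-c)r$. Contraction gives $|y_L-y_L^0|_H\le Cr\sup|\tau_l|$. Since the function $r(\cdot)$ is Lipschitz and $g$-invariant, the first bound follows with a smaller $c$. ∎

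### A.3. The sign of the drift

Put $\xi=\frac12\log(a_3/a_4)$ and $\eta=\frac12\log(b_3/b_4)$. Both vanish on $\mathcal M$, so both are $O(r(y))$. Set
$$\hat\xi=(1-h)\tilde\xi+h\xi,\qquad\hat\eta=(1-h)\tilde\eta+h\eta.$$
Fix a small $\omega_*>0$. Consider an inner loop in which
$$\|\tilde y-y^*\|\le\omega_*^2,\qquad\|\omega\|_\infty\le2\omega_*,\qquad\tilde\xi>0,\qquad\rho:=\tilde\eta/\tilde\xi\in[-\tfrac23,\tfrac23].\tag{A.5}$$
By Lemma A.1, its iterates are within $O(\omega_*^2)$ of $y^*$ modulo $g$.

We linearize (A.1), written with $\tilde S=S(\tilde a,\tilde b)$ as
$$\frac{a_3^+}{\gamma}=\tilde a_3\,\frac{\sum_j(T+\tau D)_{3j}\tilde S_{3j}^{h-1}\tilde b_j^{1-h}b_j^h}{\sum_j\tilde S_{3j}^h\tilde b_j^{-h}b_j^\beta}.$$
At $y^*$, row $3$ of $\tilde S$ is $(20,20,2,2)$. For $\tau=0$, the terms of both sums are $(19\cdot20^h,20^h,2^h,2^h)$, with total $20^\beta+2^\beta$. Under perturbations of $\tilde\xi,\tilde\eta,\eta$, the first variation of $\log\tilde S_{3\cdot}$ is $\tilde\xi\,(0.9,-0.9,0,0)$. The variations of $b$ and $\tilde b$ cancel between $j=3$ and $j=4$, except in the $D$ term, which contributes $2^h\tau\hat\eta$.

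Swapping indices $3$ and $4$ in both modes preserves $T$ and $D$ and commutes with $\pi$. It negates $\xi,\eta$ and fixes the complementary coordinates. So $\xi^+$ is an odd function of $(\tilde\xi,\tilde\eta,\eta)$, and the remainder vanishes with these variables:
$$\xi^+=(1-t)\tilde\xi+\kappa\tau\hat\eta+O\big(\omega_*^2(|\tilde\xi|+|\tilde\eta|+|\eta|)\big),$$
where
$$t=\frac{0.81}{1+10^{-\beta}}\in(0.7,0.81),\qquad\kappa=\frac{2^h}{20^\beta+2^\beta}.$$
The update of $b$ satisfies the same formula with $\xi$ and $\eta$ exchanged.

By induction, $|\xi|,|\eta|\le\tilde\xi$ throughout the loop. After every sweep,
$$(\xi,\eta)=(1-t)(\tilde\xi,\tilde\eta)+O(\omega_*\tilde\xi),\quad\text{so}\quad\xi>0,\quad\eta/\xi=\rho+O(\omega_*).\tag{A.6}$$
After the first sweep, more precisely,
$$\frac\eta\xi=\rho+\frac{\kappa\tau}{1-t}(1-ht-\rho^2)+O(\omega_*^2),\qquad1-ht-\rho^2>0.1.\tag{A.7}$$

It remains to compute $f$. For $i,j\in\{3,4\}$ we have $\Lambda_{ij}=e^\psi/(2\cosh\psi)$, with $\psi=o_i\tilde\xi+o_j\tilde\eta$. Hence, up to a factor lying between two positive constants, $f$ equals
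$$\frac{\cosh(\hat\xi+\hat\eta)}{\cosh^{1-h}(\tilde\xi+\tilde\eta)}-\frac{\cosh(\hat\xi-\hat\eta)}{\cosh^{1-h}(\tilde\xi-\tilde\eta)}=2\big(\hat\xi\hat\eta-(1-h)\tilde\xi\tilde\eta\big)+O(\tilde\xi^4).$$
By (A.6), this expression is
$$2\tilde\xi^2\big(-c_2\rho+O(\omega_*)\big),\qquad c_2=(1-h)-(1-ht)^2=h(2t-ht^2-1).\tag{A.8}$$
Here $c_2>0$, because $h\le1/2$ and $0.7<t<0.81$.

### A.4. The schedule

Choose $\omega_*$ small, and then $\xi_0>0$ sufficiently small relative to $\omega_*^2$. Start from
$$a=(19,1,e^{\xi_0},e^{-\xi_0}),\qquad b=v,\qquad w^s=(e^{\omega_*},1).$$
Set $\varsigma=1$ and repeat two phases.

1. Take $L_k=1$ until $\varsigma\rho\ge1/2$.
2. In the next outer iteration, sweep until $\varsigma\bar\omega\le-\omega_*$. Then replace $\varsigma$ by $-\varsigma$.

We check by induction that (A.5) persists and that every phase ends. While (A.5) holds, Lemma A.1 bounds the value $r_k$ of $r$ at the $k$th reference by $C(1-c)^k\xi_0$. By (A.8), $|f|\le Cr_k^2$ in iteration $k$. Then (A.3) gives $\operatorname{osc}\omega=O(\xi_0^2)$ throughout.

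*Phase 1* starts with $\bar\omega=\varsigma\omega_*+O(\xi_0^2)$ and moves $\bar\omega$ by at most $C\sum r_k^2=O(\xi_0^2)$. Thus $\varsigma\tau\asymp\omega_*$. By (A.7), each iteration increases $\varsigma\rho$ by an amount between $c\omega_*$ and $C\omega_*$. The phase ends with $\varsigma\rho=1/2+O(\omega_*)$.

*In phase 2*, (A.8) gives $\varsigma f\le-c\tilde\xi^2$, and $\tilde\xi>0$ is fixed. The phase therefore ends after finitely many sweeps, with $\bar\omega=-\varsigma\omega_*+O(\xi_0^2)$. As $f$ has constant sign, (A.3) bounds $\sum|f|$, $\sum\operatorname{osc}\omega$ and the total variation of $\tau$ in this loop by $C\omega_*$. By (A.6), the next reference has $\tilde\xi>0$ and $|\rho|=1/2+O(\omega_*)$.

By Lemma A.1, the total length of the trajectory of $y$ is at most $C\sum r_k=O(\xi_0)$. All bounds in (A.5) thus hold with strict inequality, which closes the induction.

Consequently $\omega_1$ comes within $O(\xi_0^2)$ of both $\omega_*$ and $-\omega_*$ at infinitely many outer iterates. Since $e^{\omega_1}$ is the ratio of two entries of $\widehat X$, it remains only to show that all parameters stay bounded away from zero.

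### A.5. The lower bound is inactive

We have
$$G=\sum_i\frac{X_i^\beta}{\beta h}+\frac1\beta\sum_mq_m-\frac1h\sum_mp_m.$$
After any block update $\sum p_m=\sum q_m$, so $\beta hG=\sum_iX_i^\beta-\sum_mq_m$. The values of $G$ after successive updates are nonnegative and nonincreasing, also across outer iterations. The corresponding values of $\sum q_m$ are therefore positive, nondecreasing and bounded.

Moreover, $\sum q_m=\Gamma\prod_s\|w^s\|_\beta^\beta$, where $\Gamma$ depends only on $a$, $b$ and $\Lambda$. An update of $w^s$ always follows another update with the same reference. It thus multiplies $\|w^s\|_\beta^\beta$ by the ratio of two consecutive values of $\sum q_m$. These ratios are at least one and have a finite product, so each $\|w^s\|_\beta$ is nondecreasing and bounded.

Since $\omega$ and $y$ are bounded, $\gamma$ and all entries of $w^s$, $a$ and $b$ lie in a compact subset of $(0,\infty)$. For small $\varepsilon$, clipping never acts and J-CoMM follows the trajectory constructed above. The entries of $\widehat X(\Theta^k)$ are bounded away from zero and one of their ratios does not converge. Hence $\widehat X(\Theta^k)$ does not converge. ∎

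## References

1. H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.* 116 (2009).
2. H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013).
3. J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93 (1971).
4. M. Bays, J. Kirby and A. J. Wilkie, A Schanuel property for exponentially transcendental powers, *Bull. Lond. Math. Soc.* 42 (2010).
5. J. Bolte, A. Daniilidis and A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.* 17 (2007).
6. H. Chen, J. Fan and A. M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536.
7. C. Févotte and J. Idier, Algorithms for nonnegative matrix factorization with the β-divergence, *Neural Comput.* 23 (2011).
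8. L. T. K. Hien, V. Leplat and N. Gillis, Block majorization minimization with extrapolation and application to β-NMF, arXiv:2401.06646.
9. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952).
10. J. Hood and A. Schein, Near-universal multiplicative updates for nonnegative einsum factorization, arXiv:2602.02759.
11. V. Leplat, Joint majorization-minimization for nonnegative CP and Tucker decompositions under β-divergences: unfolding-free updates, arXiv:2602.14683.
12. Z.-Q. Luo and P. Tseng, On the convergence of the coordinate descent method for convex differentiable minimization, *J. Optim. Theory Appl.* 72 (1992).
13. A. Marmin, J. H. de Morais Goulart and C. Févotte, Joint majorization-minimization for nonnegative matrix factorization with the β-divergence, *Signal Process.* 209 (2023).
14. N. Takahashi, J. Katayama, M. Seki and J. Takeuchi, A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization, *Comput. Optim. Appl.* 71 (2018).
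15. Y. Xu and W. Yin, A globally convergent algorithm for nonconvex optimization based on block coordinate update, *J. Sci. Comput.* 72 (2017).
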